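\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{aux}{Lemma}
\renewcommand{\theaux}{A.\arabic{aux}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{condU}{Condition U}
\newtheorem{remark}{Remark}[section]
\newtheorem{step}{Step}
\newtheorem{dgp}{DGP}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator*{\plim}{plim}
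\allowdisplaybreaks

\title{\bf Iterative Principal Components with General Factors and Regressors: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorem of Peng, Su, Westerlund and Yang (2021) for the iterative principal components estimator. The estimator amounts to one singular value decomposition followed by one regression, so factors of all orders of magnitude can be treated at once. The proof uncovers a term that is missing from the original analysis. The term vanishes, and the theorem holds, if the weakest factors are trending or if the initial estimator uses the true number of factors. In the only remaining case, a counterexample shows that the theorem is false. Repeating the last estimation step once restores the stated limit in all cases.
\end{abstract}

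\section{Introduction}

Unobserved heterogeneity in large panels is often modelled by interactive effects and estimated by the principal components (PC) method of Bai (2009). Peng, Su, Westerlund and Yang (2021), henceforth PSWY, adapt this method to factors and regressors whose orders of magnitude are unknown and may differ. Their main result, Theorem 3.1, states that the resulting ``iterative PC'' (IPC) estimator is asymptotically mixed normal, with a bias determined by the weakest factors.\footnote{All references are to the arXiv version of November 2021. We make no claim about the text later published in \emph{Econometric Theory}.} Their proof, the only one known to us, follows the estimator through the groups of factors one at a time. It rests on expansions with nine, sixteen and fifteen terms, and carries the estimation error of each group into the next. We revisit the theorem and make three contributions.

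The first is a proof with no induction over the groups. The iterations return the leading singular vectors of a single matrix, and the final update is least squares after projecting these vectors out on both sides. The common component $L$ then enters the estimation error only through its pseudoinverse $L^+$, by way of the identity $L=LL^+L$. Large factors contribute little to $L^+$, so their orders of magnitude do not matter. We need no rotation matrices, no limits of eigenvalues and no consistent estimates of the group sizes. One first-order expansion of a projection replaces the three long expansions.

The second contribution is to determine when the theorem is true. It cannot be proved exactly as printed. Our expansion contains an additional term, which is quadratic in the error of the initial estimator. We show that this term is negligible, except possibly when the weakest factors have the magnitude of a stationary series and the initial estimator uses too many factors. For that case we give a counterexample. Throughout, we work under PSWY's assumptions and three regularity conditions that their proof uses without listing them (Condition U below). The counterexample satisfies all of these.

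The third contribution is a repair. If the last step is applied twice, the limit stated by PSWY holds without exception.

Several ingredients come from earlier work. The two-sided projection, and the idea of iterating it, appear in Moon and Weidner (2018); see also Beyhum and Gautier (2020). Expansions of the truncated singular value decomposition in terms of $L^+$ are given by Vu, Chunikhina and Raich (2020), and Lemma \ref{A:pert} is a version of such results with a direct proof. Moon and Weidner (2015) study PC with too many factors. From them we take the preliminary rate in Lemma \ref{L:init}, the idea of locating the redundant factors in the doubly projected errors, and the observation that the preliminary rate can be sharp.

Section \ref{S:model} describes the model and the estimator. Section \ref{S:asy} states the assumptions and the limit theorem, Section \ref{S:ex} gives the counterexample, and Section \ref{S:con} concludes. The proofs are in the appendix and use no result of PSWY.

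\section{Model and estimation procedure}\label{S:model}

For units $i=1,\ldots,N$, observed over $T$ periods, the model is
\begin{equation}
y_i=X_i\beta^0+F^0\gamma_i^0+\varepsilon_i ,
\end{equation}
where $X_i$ is $T\times d_x$ and $F^0=(f_1^0,\ldots,f_T^0)'$ is $T\times d_f$. Let $\Gamma^0=(\gamma_1^0,\ldots,\gamma_N^0)'$. The factors form $G\ge1$ groups of sizes $d_1,\ldots,d_G$, in decreasing order of magnitude. We write $F_g^0$, $f_{g,t}^0$, $\Gamma_g^0$ and $\gamma_{g,i}^0$ for the parts belonging to group $g$. For a matrix $A$, let $\|A\|$ be its Frobenius norm, $P_A$ the projection on its column space, and $M_A=I-P_A$. Define
\[
\wh\beta(F)=\Big(\sum_{i=1}^NX_i'M_FX_i\Big)^{-1}\sum_{i=1}^NX_i'M_Fy_i .
\]
The IPC estimator is computed in three steps. PSWY scale the estimated factors by an arbitrary power of $T$. This cancels, and we omit it.

\begin{step}[Initial estimation]
Fix $d_{max}\ge d_f$, and let $\mathbb D_F$ be the set of $T\times d_{max}$ matrices with orthonormal columns. Let $(\wh\beta_0,\wh F_0)$ minimize $\sum_i\|M_F(y_i-X_i\beta)\|^2$ over $\mathbb R^{d_x}\times\mathbb D_F$. Let $W_0$ be the $T\times N$ matrix with columns $y_i-X_i\wh\beta_0$.
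\end{step}

\begin{step}[Iterative estimation of factors]
For $g=1,2,\ldots$, let $W_g$ be $W_0$ with $\wh F_1,\ldots,\wh F_{g-1}$ projected out of its columns, so that $W_1=W_0$. Let $\wh\lambda_{g,1}\ge\wh\lambda_{g,2}\ge\cdots$ be the eigenvalues of $N^{-1}W_gW_g'$. The ``mock'' eigenvalues are $\wh\lambda_{1,0}=N^{-1}\|M_{\wh F_0}W_0\|^2$ and $\wh\lambda_{g,0}=N^{-1}\|W_g\|^2$ for $g>1$. With $\tau_N=1/\ln\max\{\wh\lambda_{1,0},N\}$, let $\wh d_g$ minimize
\begin{equation}
c_g(d)=\begin{cases}\wh\lambda_{g,d+1}/\wh\lambda_{g,d}&\text{if }\wh\lambda_{g,d}\ge\tau_N\wh\lambda_{g,0},\\ 1&\text{otherwise}\end{cases}
\end{equation}
over $0\le d\le d_{max}$. Let $\wh F_g$ hold the leading $\wh d_g$ eigenvectors, and put $\wh\Gamma_g=W_g'\wh F_g$. Stop when $\wh d_g=0$. Collect the estimates in $\wh F$ and $\wh\Gamma$, which have $\wh d_f=\sum_g\wh d_g$ columns.
\end{step}

\begin{step}[Estimation of $\beta^0$]
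With $\wh Z_i=M_{\wh F}\sum_j(M_{\wh\Gamma})_{ij}X_j$, the IPC estimator is
\begin{equation}\label{ipc}
\wh\beta=\wh\beta_0+\Big(\sum_{i=1}^N\wh Z_i'\wh Z_i\Big)^{-1}\sum_{i=1}^NX_i'M_{\wh F}X_i\,\big(\wh\beta(\wh F)-\wh\beta_0\big).
\end{equation}
\end{step}

\begin{remark}\label{R:svd}
Projecting out the leading left singular vectors of a matrix deletes the leading terms of its singular value decomposition and leaves the others unchanged. Hence $\wh F$ and $\wh\Gamma$ span the leading $\wh d_f$ left and right singular vectors of $W_0$. In particular, $\wh\beta$ depends on the estimated group sizes only through their sum.
\end{remark}

The repair adds one step, which is an iteration of the kind used by Moon and Weidner (2018).

\begin{step}[Second update]
Repeat Step 3 with $\wh\beta$ in place of $\wh\beta_0$, and with $\wh F$ and $\wh\Gamma$ replaced by the leading $\wh d_f$ left and right singular vectors of the matrix with columns $y_i-X_i\wh\beta$. Call the result $\wt\beta$.
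\end{step}

\section{Assumptions and asymptotic results}\label{S:asy}

We write $\|A\|_2$ for the spectral norm and $\ip AB=\tr A'B$. The $T\times N$ error matrix is $E=(\varepsilon_1,\ldots,\varepsilon_N)$, its rows are $e_1',\ldots,e_T'$, and expectations are denoted by $\E$. Limits are taken as $N,T\to\infty$, $MN$ is the mixed normal law, and w.p.a.1 means with probability approaching one. We put
\[
n=\max\{N,T\},\qquad m=\min\{N,T\},\qquad d_e=d_{max}-d_f .
\]
Assumptions 1--7 are those of PSWY, with their numbering.

\begin{assumption}[Moments]\
\begin{itemize}
\item[(a)] For some $D_T=\diag(T^{-\kappa_1/2},\ldots,T^{-\kappa_{d_x}/2})$ with $0\le\kappa_j<\infty$, the matrix $(NT)^{-1}\sum_iD_TX_i'M_{F^0}X_iD_T$ has a positive definite, possibly random, mean square limit.
\item[(b)] $\|(NT)^{-1}\sum_iD_TX_i'\varepsilon_i\|=O_P(m^{-1/2})$ and $\|E\|_2=O_P(\sqrt n)$.
\item[(c)] For some $C_T=\diag(T^{-\nu_1/2}I_{d_1},\ldots,T^{-\nu_G/2}I_{d_G})$ with $\nu_1>\cdots>\nu_G>1/2$, the matrix $C_TF^{0\prime}F^0C_T$ has a positive definite, possibly random, mean square limit.
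\item[(d)] $N^{-1}\Gamma^{0\prime}\Gamma^0$ has a positive definite probability limit, and $\sup_i\E\|\gamma_i^0\|^4<\infty$.
\end{itemize}
\end{assumption}

\begin{assumption}[Identification]
Let $Z_i(0)=\sum_j(M_{\Gamma^0})_{ij}X_j$, $Z_i(F)=M_FZ_i(0)$ and $B(F)=(NT)^{-1}\sum_iD_TZ_i(F)'Z_i(F)D_T$. For all $F\in\mathbb D_F$, the eigenvalues of $B(F)$ are at least $c_0>0$.
\end{assumption}

\begin{assumption}[Errors]\
\begin{itemize}
\item[(a)] $\E\varepsilon_{i,t}=0$. We write $\Sigma_\varepsilon=N^{-1}\sum_i\E\varepsilon_i\varepsilon_i'$ and $\sigma_{\varepsilon,ij}=\E\varepsilon_{i,t}\varepsilon_{j,t}$.
\item[(b)] $\{e_t\}$ is strictly stationary with strong mixing coefficients $\alpha(l)$. For some $\mu>0$, $\sup_i\E|\varepsilon_{i,1}|^{4+\mu}<\infty$ and $\sum_l\alpha(l)^{\mu/(2+\mu)}<\infty$.
\item[(c)] $\sum_{i,j,t,s}|\E\varepsilon_{i,t}\varepsilon_{j,s}|=O(NT)$ and $\sum_{i\ne j}|\sigma_{\varepsilon,ij}|=O(N)$.
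\item[(d)] The errors are independent of the regressors, factors and loadings.
\end{itemize}
\end{assumption}

\begin{assumption}[Signal-weak factors]
$T/N^2$ has a finite limit when $\nu_G<1$.
\end{assumption}

\begin{assumption}[Orthogonal groups]
If $G>1$, then $\nu_{G-1}\ge1$, and for $g\ne g'$ we have $\|\Gamma_g^{0\prime}\Gamma_{g'}^0\|=O_P(N^p)$ and $\|F_g^{0\prime}F_{g'}^0\|=O_P(T^q)$ with $p<1$ and $q<(\nu_G+\nu_{G-1})/2$.
\end{assumption}

\begin{assumption}[Rates]
$N/T^{\nu_G}\to\rho_1\in[0,\infty)$ and $T^{2-\nu_G}/N\to\rho_2\in[0,\infty)$.
\end{assumption}

The product of these two ratios is $T^{2-2\nu_G}$, so Assumption 6 forces $\nu_G\ge1$ and makes Assumption 4 vacuous. In terms of $\omega=\sqrt{NT^{\nu_G}}$, the size of the weakest part of the common component, we have
\begin{equation}\label{rates}
N/\omega\to\sqrt{\rho_1},\qquad T/\omega\to\sqrt{\rho_2},\qquad n=O(\omega),\qquad \omega^2\ge NT .
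\end{equation}

\begin{assumption}[Asymptotic normality]
Let $\xi=(NT)^{-1/2}\sum_iD_TZ_i(F^0)'\varepsilon_i$, and let $\mathcal C$ be generated by $F^0$. Then $\xi\to_DMN(0,\Omega)$, where $\Omega=\plim\E(\xi\xi'|\mathcal C)$.
\end{assumption}

The bias is built from
\begin{align*}
\overline A_1&=-T^{(\nu_G-1)/2}\sum_{i}D_TX_i'M_{F^0}\Sigma_\varepsilon F_G^0(F_G^{0\prime}F_G^0)^{-1}(\Gamma_G^{0\prime}\Gamma_G^0)^{-1}\gamma_{G,i}^0,\\
\overline A_2&=-T^{(\nu_G-3)/2}\sum_{i,j}D_TZ_i(0)'F_G^0(F_G^{0\prime}F_G^0)^{-1}(\Gamma_G^{0\prime}\Gamma_G^0)^{-1}\gamma_{G,j}^0\,\varepsilon_j'\varepsilon_i .
\end{align*}
Let $B_0$, $A_1$ and $A_2$ be the probability limits of the conditional means of $B(F^0)$, $\overline A_1$ and $\overline A_2$ given $\mathcal C$. Theorem 3.1 of PSWY asserts that
\begin{equation}\label{claim}
\sqrt{NT}D_T^{-1}(\wh\beta-\beta^0)\to_D\mathcal L:=MN\big(B_0^{-1}(\sqrt{\rho_1}A_1+\sqrt{\rho_2}A_2),\,B_0^{-1}\Omega B_0^{-1}\big).
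\end{equation}
Their proof treats three further properties as part of the assumptions. We need them too, and we list them.

\begin{condU}[Unlisted regularity]\
\begin{itemize}
\item[(a)] $\max_i\E\|X_iD_T\|^2=O(T)$.
\item[(b)] $\liminf N^{-1}\sum_i\sigma_{\varepsilon,ii}>0$.
\item[(c)] $(B(F^0),\overline A_1,\overline A_2)\to_P(B_0,A_1,A_2)$, and the convergence in Assumption 7 is joint with these limits, the limit of $\xi$ being $N(0,\Omega)$ given $\mathcal C$.
\end{itemize}
\end{condU}

PSWY use (a) to bound the term $J_4$ in the proof of their Lemma A.3. They use (b) in the proof of their Lemma 3.2, where the mock eigenvalue must dominate the error eigenvalues; without errors, Step 2 would divide zero by zero. Part (c) is what the last line of their proof takes for granted, and we also use it only in our last line.

Let $h_0=\sqrt{NT}D_T^{-1}(\wh\beta_0-\beta^0)$. Assumptions 1--7 and Condition U are maintained in all results of this section.

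\begin{lemma}[Consistency of $\wh\beta_0$]\label{L:init}
$\|h_0\|=O_P(\sqrt n)$.
\end{lemma}

This rate is enough for Step 2. By Remark \ref{R:svd}, only the total number of factors has to be right.

\begin{lemma}[Consistency of $\wh d_f$]\label{L:rank}
$P(\wh d_f=d_f)\to1$.
\end{lemma}

Step 3 needs a better rate. The next lemma supplies one when there are no redundant factors, or when $N$ and $T$ are of different orders.

\begin{lemma}[Improved rate for $\wh\beta_0$]\label{L:fast}
$\|h_0\|^2=O_P(d_em+\sqrt n)$.
\end{lemma}

To state the theorem, let $\X_j$ be the $T\times N$ matrix whose $i$-th column is the $j$-th column of $X_iD_T/\sqrt{NT}$. Put $\Z_j=M_{F^0}\X_jM_{\Gamma^0}$ and $\X(h)=\sum_jh_j\X_j$. Let $L^+$ be the Moore--Penrose inverse of $L=F^0\Gamma^{0\prime}$. The missing term is the vector $\psi$ with entries
\begin{equation}\label{psi}
\psi_j=\ip{\Z_j}{\X(h_0)L^+\X(h_0)} .
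\end{equation}

\begin{theorem}[Asymptotic distribution of $\wh\beta$ and $\wt\beta$]\label{T:main}\
\begin{itemize}
\item[\rm(a)] $\sqrt{NT}D_T^{-1}(\wh\beta-\beta^0)-B_0^{-1}\psi\to_D\mathcal L$, and $\psi=O_P(1)$.
\item[\rm(b)] If $\nu_G>1$, or $d_{max}=d_f$, or $\max_j\|\Z_j\|_2=o_P(1)$, then $\psi=o_P(1)$ and \eqref{claim} holds.
\item[\rm(c)] In all cases, $\sqrt{NT}D_T^{-1}(\wt\beta-\beta^0)\to_D\mathcal L$.
\end{itemize}
\end{theorem}

Part (b) puts no further restriction on $\rho_1$ and $\rho_2$. Its third condition says that the regressors have no strong factor structure once $F^0$ and $\Gamma^0$ are projected out. Since $\rho_1=\rho_2=0$ implies $\nu_G>1$, PSWY's conclusion that trending factors remove the bias is confirmed.

\begin{corollary}[Unbiased asymptotic distribution]
If $\rho_1=\rho_2=0$, then $\sqrt{NT}D_T^{-1}(\wh\beta-\beta^0)\to_DMN(0,B_0^{-1}\Omega B_0^{-1})$.
\end{corollary}

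\begin{remark}
As in PSWY's model, $f_t^0$ carries no index $T$. We use this only to show that $\max_t\|f_{G,t}^0\|^2=o_P(T^{\nu_G})$. The results therefore also cover factors that change with $T$ and satisfy this bound.
\end{remark}

\section{A counterexample}\label{S:ex}

The first two conditions in Theorem \ref{T:main} (b) leave one case open, namely $\nu_G=1$ and $d_{max}>d_f$. The following data generating process (DGP) shows that \eqref{claim} can then fail. That redundant factors can slow down $\wh\beta_0$ is due to Moon and Weidner (2015, Section 4.3). We need this to happen under Assumption 3, and we need the effect to survive Step 3.

\begin{dgp}[Moving average errors]\label{D:ex}
Let $d_x=d_f=1$ and $d_{max}\ge2$. Let $N=T=n\ge2d_{max}+4$ run through the powers of two. Let $w=(w_{i,t})$ be the Sylvester--Hadamard matrix of order $n$, which is symmetric, has entries $\pm1$ and satisfies $w'w=nI$. Fix an integer $\ell>(112d_e)^2$, and set
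\begin{gather*}
f_t^0=(-1)^t,\qquad\gamma_i^0=(-1)^i,\qquad x_{i,t}=(1+f_t^0)(1+\gamma_i^0)+w_{i,t},\\
\varepsilon_{i,t}=\frac1\ell\sum_{j=0}^{\ell-1}\big(\zeta^{(1)}_{i+j,t}+\zeta^{(2)}_{i,t+j}\big),
\end{gather*}
where all the $\zeta$'s are independent standard normal variables.
\end{dgp}

\begin{theorem}[Failure of a single update]\label{T:ex}
DGP \ref{D:ex} satisfies Assumptions 1--7 and Condition U, with $\kappa_1=0$, $\nu_1=1$, $B_0=2$, $A_1=A_2=0$ and $\Omega=2+2/\ell$. There is a $c>0$ such that $\psi\ge c$ w.p.a.1. Consequently,
\[
\liminf P(\wh\beta>\beta^0)>1/2 ,
\]
whereas \eqref{claim} would make this probability tend to $1/2$.
\end{theorem}

\begin{remark}
In this example $|h_0|$ is of exact order $\sqrt n$, while Lemma A.6 (b) of PSWY asserts that $h_0=O_P(1)$. The gap is at the end of the proof of that lemma. There $\|D_T^{-1}(\wh\beta(\wh F)-\wh\beta_0)\|$ has been bounded by $O_P(\max\{(NT)^{-1/2},\|D_T^{-1}(\wh\beta_0-\beta^0)\|\})$, and is then treated as $o_P$ of the same quantity.
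\end{remark}

\section{Conclusion}\label{S:con}

The IPC estimator is defined group by group, but it need not be analysed that way. Its distribution depends on the common component through $L^+$, which explains both why unequal trends are harmless and why the weakest group determines the bias. The limit stated by PSWY is correct whenever $\nu_G>1$ or $d_{max}=d_f$, and it can fail otherwise. A user will rarely know which case applies, so we recommend Step 4. It costs one singular value decomposition and one regression.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Beyhum, J. and E. Gautier (2020). Factor and factor loading augmented estimators for panel regression. arXiv:2010.01837.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady} 10, 1174--1176.
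\item Halko, N., P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review} 53, 217--288.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.
\item Moon, H. R. and M. Weidner (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.
\item Peng, B., L. Su, J. Westerlund and Y. Yang (2021). Interactive effects panel data models with general factors and regressors. arXiv:2111.11506. A later version appeared in \emph{Econometric Theory} (2025).
\item Vu, T., E. Chunikhina and R. Raich (2020). Perturbation expansions and error bounds for the truncated singular value decomposition. arXiv:2009.07542.
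\end{list}}

\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\counterwithout{equation}{section}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Notation}

Let $P=LL^+=P_{F^0}$, $Q=L^+L=P_{\Gamma^0}$, $M=I-P$ and $K=I-Q$. Put $\wt E=MEK$, $\Z(h)=M\X(h)K$ and $L_G=F_G^0\Gamma_G^{0\prime}$. If $h=\sqrt{NT}D_T^{-1}(\beta-\beta^0)$, the matrix with columns $y_i-X_i\beta$ is
\[
W(h)=L+E-\X(h).
\]
Condition U (a) gives $\|\X_j\|=O_P(1)$. The entries of the quantities in Section \ref{S:asy} are
\begin{equation}\label{dict}
\begin{aligned}
B(F^0)_{jl}&=\ip{\Z_j}{\Z_l},&\qquad \overline A_{1,j}&=-\omega\ip{\X_j}{M\Sigma_\varepsilon L_G^{+\prime}},\\
\xi_j&=\ip{\Z_j}{E},&\overline A_{2,j}&=-(\omega/T)\ip{\X_j}{L_G^{+\prime}E'EK}.
\end{aligned}
\end{equation}
Assumption 2 says that $\|M_F\X(h)K\|^2\ge c_0\|h\|^2$ for $F\in\mathbb D_F$. Choosing $F$ so that its span contains the columns of $A$, we get
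\begin{equation}\label{id}
\|\X(h)K-A\|^2\ge c_0\|h\|^2\qquad\text{whenever }\rank A\le d_{max}.
\end{equation}

The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\phi_d(A)=\sum_{l>d}\sigma_l(A)^2$. Order symbols for matrices refer to the Frobenius norm. We write $a\gtrsim b$ if $b=O_P(a)$, and $a\asymp b$ if also $a=O_P(b)$. Constants $C$ may change from line to line.

\section{Outline of the proofs}

Lemma \ref{A:pert} is the deterministic core of the argument. Lemma \ref{A:L} is the only place where the groups appear, and Lemma \ref{A:err} is the only place where mixing is used. Theorem \ref{T:main} follows by inserting Lemma \ref{A:pert} into an exact formula for Step 3. The proof of Theorem \ref{T:ex} comes last and is not needed for anything else.

We use the following standard facts.
\begin{itemize}
\item $\|AB\|\le\|A\|_2\|B\|$ and $|\ip AB|\le\sqrt{\rank A}\,\|A\|\|B\|_2$.
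\item (Weyl) $\sigma_{j+l-1}(A+B)\le\sigma_j(A)+\sigma_l(B)$.
\item (Eckart--Young) $\phi_d(A)$ is the minimum of $\|(I-\Pi)A\|^2$, and also of $\|A(I-\Pi)\|^2$, over orthogonal projections $\Pi$ of rank $d$.
\item (Davydov; Hall and Heyde, 1980, Corollary A.2) If $Y_1$ is a function of $\{e_s:s\le t\}$, $Y_2$ is a function of $\{e_s:s\ge t+l\}$ and $r>2$, then $|\cov(Y_1,Y_2)|\le8\alpha(l)^{1-2/r}\|Y_1\|_{L^r}\|Y_2\|_{L^r}$. Here $\alpha(0)=1$.
\item (Burkholder; Hall and Heyde, 1980, Theorem 2.10, with Minkowski's inequality) For martingale differences $Y_t$ and $r\ge2$, $\|\sum_tY_t\|_{L^r}^2\le C_r\sum_t\|Y_t\|_{L^r}^2$.
\end{itemize}

\section{Auxiliary lemmas}

\begin{aux}\label{A:pert}
Let $U$ be any $T\times N$ matrix, and put $\epsilon=\|U\|_2\|L^+\|$. Let $\wh M$ and $\wh K$ project out the leading $d_f$ left and right singular vectors of $L+U$. Then, with absolute constants, $\wh M-M$ and $\wh K-K$ are $O(\epsilon)$, and
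\begin{align*}
\wh M-M&=-MUL^+-L^{+\prime}U'M+O(\epsilon^2),\\
\wh K-K&=-L^+UK-KU'L^{+\prime}+O(\epsilon^2),\\
\wh ML\wh K&=MUL^+UK+O(\epsilon^2\|U\|_2).
\end{align*}
\end{aux}

\begin{aux}\label{A:L}
Under Assumptions 1 and 5, $L^+=O_P(1/\omega)$, $L^+-L_G^+=o_P(1/\omega)$ and $\max_{t\le T}\|f_{G,t}^0\|^2=o_P(T^{\nu_G})$.
\end{aux}

\begin{aux}\label{A:err}
Let Assumptions 1 (d) and 3 and Condition U (a)--(b) hold. Let the matrices $A$, $\wt A$ and the $T$-vectors $a$, $c$ be functions of the regressors, factors and loadings, all with Frobenius norm $O_P(1)$. Then
\begin{itemize}
\item[\rm(a)] $A'E=O_P(\sqrt N)$ and $A'E\wt A=o_P(\sqrt N)$;
\item[\rm(b)] $E\Z_j'=O_P(\sqrt T)$;
\item[\rm(c)] $\|E\|^2\asymp NT$;
\item[\rm(d)] $a'(N^{-1}EE'-\Sigma_\varepsilon)c=o_P(1)$, provided that $\max_t|c_t|=o_P(1)$.
\end{itemize}
\end{aux}

\section{Proofs of auxiliary lemmas}

\begin{proof}[\bf Proof of Lemma \ref{A:pert}]
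Let $R=\wh M(L+U)=(L+U)\wh K$. By Weyl's inequality, $\|R\|_2\le\|U\|_2$. Since
\begin{equation}\label{MP}
\wh MP=\wh MLL^+=(R-\wh MU)L^+,
\end{equation}
we have $\|\wh MP\|\le2\epsilon$. The projections $\wh M$ and $M$ have equal rank, so $\|\wh M-M\|^2=2\|\wh MP\|^2$. Thus $\wh M-M=O(\epsilon)$, and by transposition $\wh K-K=O(\epsilon)$. From $R\wh K=R$ and $KL^+=0$ we get $RL^+=R(\wh K-K)L^+=O(\epsilon^2)$. Likewise $L^+R=O(\epsilon^2)$.

Now \eqref{MP} gives $\wh MP=-MUL^++O(\epsilon^2)$. The first expansion follows from the identity $\wh M-M=\wh MP+P\wh M-(\wh M-M)^2$, and the second by transposition. Finally, $L=LL^+L$ gives
\[
\wh ML\wh K=(R-\wh MU)L^+(R-U\wh K)=MUL^+UK+O(\epsilon^2\|U\|_2).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{A:L}]
Write
\[
\omega L^{+\prime}=(F^0C_T)\,(C_TF^{0\prime}F^0C_T)^{-1}\,(T^{\nu_G/2}C_T)\,(N^{-1}\Gamma^{0\prime}\Gamma^0)^{-1}\,(N^{-1/2}\Gamma^0)' .
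\]
All five factors are $O_P(1)$. The middle one tends to $\diag(0,I_{d_G})$. By Assumption 5, the two inverted matrices are block diagonal up to $o_P(1)$. This proves the first two claims.

For the third, Assumption 1 (c) gives $T^{-\nu_G}\sum_{t\le xT}\|f_{G,t}^0\|^2\to_Px^{\nu_G}Y$ for every $x\in[0,1]$, with one finite random variable $Y$. Taking differences over the grid $x=j/J$ bounds $T^{-\nu_G}\max_t\|f_{G,t}^0\|^2$ by $Y\max_{j\le J}\{(j/J)^{\nu_G}-((j-1)/J)^{\nu_G}\}+o_P(1)$. Now let $J\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{A:err}]
In (a) and (d) we condition on the regressors, factors and loadings. It is then enough to prove bounds that are uniform over nonrandom unit vectors $a,c\in\mathbb R^T$ and $v\in\mathbb R^N$. Put $\bar\alpha(l)=\alpha(l)^{\mu/(2+\mu)}$, which is summable.

(a) Davydov's inequality gives $|\E\varepsilon_{i,t}\varepsilon_{j,t+l}|\le C\bar\alpha(l)$, and so $\E(a'\varepsilon_i)^2\le C$. It also gives $|\cov(v'e_t,v'e_{t+l})|\le CN\bar\alpha(l)$. The same covariance is bounded by $\var(v'e_t)\le(\sum_{i,j}\sigma_{\varepsilon,ij}^2)^{1/2}\le C\sqrt N$. By dominated convergence,
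\[
\E(a'Ev)^2\le CN\sum_{l\ge0}\min\{\bar\alpha(l),N^{-1/2}\}=o(N).
\]
Both claims follow by summing over the columns of $A$ and $\wt A$.

(b) Let $Y$ be $\X_j$ or $N^{-1/2}\Gamma^{0\prime}$. Each column of $Y$ has expected squared norm at most $C/N$, so $\E\|EY'\|^2\le CTN^{-1}\sum_{i,l}|\sigma_{\varepsilon,il}|=O(T)$. Hence $\|E\Z_j'\|\le\|E\X_j'\|+\|EQ\|\|\X_j\|=O_P(\sqrt T)$.

(c) Fix a lag $l$. The variables $e_t'e_{t+l}/N$ are bounded in $L^{2+\mu/2}$. By Davydov's inequality, their covariances are bounded and tend to zero with the distance in time, uniformly in $N$. Therefore
\begin{equation}\label{lln}
\var\Big(\sum_t\pi_t\,e_t'e_{t+l}/N\Big)\to0\qquad\text{if }\sum_t|\pi_t|\le1\text{ and }\max_t|\pi_t|\to0 .
\end{equation}
Take $l=0$ and $\pi_t=1/T$, and use Condition U (b).

(d) Let $S=N^{-1}\sum_{s,t}a_sc_te_s'e_t$. We show that $\E|S-\E S|\to0$ when $\max_t|c_t|\to0$. Fix integers $b\ge J\ge1$, and cut time into blocks of length $b$. Write $S=S_1+S_2$, where $S_1$ collects the pairs $(s,t)$ lying in the same block or in adjacent blocks. Only lags below $2b$ occur in $S_1$, so $\var S_1\to0$ by \eqref{lln}.

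For $S_2$ we use a martingale approximation in the manner of Gordin (1969). Let $\F_t$ be generated by $\{e_s:s\le t\}$, and put $r_t=\E(e_t|\F_{t-J})$ and $\eta_t=e_t-r_t$. For $s\le t$ we have $|\E r_{i,s}r_{i,t}|=|\E r_{i,s}\varepsilon_{i,t}|\le C\bar\alpha(J+t-s)$. Hence $\E(\sum_ta_tr_{i,t})^2\le C\delta_J^2$, where $\delta_J^2=\sum_{l\ge J}\bar\alpha(l)$. By the Cauchy--Schwarz inequality, replacing $e$ by $\eta$ changes $S$ by at most $C\delta_J\|a\|\|c\|$ in $L^1$. Applied to the blocks $a^{(k)}$ and $c^{(l)}$, the same bound shows that $S_1$ changes by at most $C\delta_J\sum_{|k-l|\le1}\|a^{(k)}\|\|c^{(l)}\|\le3C\delta_J$. So we may replace $e$ by $\eta$ in $S_2$ at a cost of $C\delta_J$.

The pairs with $s<t$ then contribute $N^{-1}\sum_tc_t\eta_t'z_t$. Here $z_t$ is a partial sum of the $a_s\eta_s$ and is $\F_{t-b}$-measurable. Since $\eta_s=\sum_{l=0}^{J-1}\{\E(e_s|\F_{s-l})-\E(e_s|\F_{s-l-1})\}$, Burkholder's inequality bounds the entries of $z_t$ in $L^{4+\mu}$ by $CJ$. Since $\eta_t'z_t=e_t'z_t-\E(e_t'z_t|\F_{t-J})$, terms at least $J$ periods apart are orthogonal, and $\E(\eta_t'z_t)^2\le\E(e_t'z_t)^2$. The second moment of the contribution is therefore at most
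\[
\frac{2J}{N^2}\max_t\sum_{i,j}\E(\varepsilon_{i,t}\varepsilon_{j,t}z_{i,t}z_{j,t})\le\frac{CJ^3}{N^2}\sum_{i,j}\big(|\sigma_{\varepsilon,ij}|+\alpha(b)^{\mu/(4+\mu)}\big),
\]
by Davydov's inequality. The pairs with $s>t$ are handled by exchanging $a$ and $c$. Altogether,
\[
\limsup\E|S-\E S|\le C\delta_J+CJ^{3/2}\alpha(b)^{\mu/(8+2\mu)} .
\]
Let $b\to\infty$ and then $J\to\infty$.
\end{proof}

\section{Proofs of main results}

\begin{proof}[\bf Proof of Lemma \ref{L:init}]
Let $\wh L=P_{\wh F_0}W_0$ and $\Delta=\X(h_0)+\wh L-L$. Since $LK=0$, \eqref{id} gives $\sqrt{c_0}\|h_0\|\le\|\Delta K\|\le\|\Delta\|$. It follows that $\|\wh L-L\|=O_P(1)\|\Delta\|$. The minimum in Step 1 equals $\|E-\Delta\|^2$ and is at most $\|E\|^2$. As $\rank(\wh L-L)\le2d_{max}$, Assumption 1 (b) yields
\[
\|\Delta\|^2\le2\ip{E}{\X(h_0)}+2\ip{E}{\wh L-L}=O_P(\sqrt n)\|\Delta\| .\qedhere
\]
\end{proof}

For any $h=O_P(\sqrt n)$, and in particular for $h_0$, we can write $W(h)=L+U$ with $U=E-\X(h)$. By \eqref{rates} and Lemma \ref{A:L},
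\begin{equation}\label{size}
\|U\|_2=O_P(\sqrt n),\qquad\epsilon=O_P(\sqrt n/\omega)=O_P(n^{-1/2}).
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{L:rank}]
Let $\lambda_l=\sigma_l(W_0)^2$. Weyl's inequality, \eqref{size} and Lemma \ref{A:L} give $\lambda_{d_f}\gtrsim\omega^2\ge NT$ and $\lambda_{d_f+1}=O_P(n)$. For fixed $d\ge d_f$, Weyl's inequality also gives
\[
\|U\|^2-(d+d_f)\|U\|_2^2\le\phi_d(W_0)\le\|U\|^2 .
\]
So $\phi_d(W_0)\asymp NT$ by Lemma \ref{A:err} (c). There are at most $m$ nonzero singular values, and hence $\lambda_{d+1}\ge\phi_d(W_0)/m\gtrsim n$. Thus $\lambda_l\asymp n$ for each fixed $l>d_f$.

Consider a round $g$ of Step 2 that starts with $j\le d_f$ factors removed. By Remark \ref{R:svd}, $N\wh\lambda_{g,d}=\lambda_{j+d}$ for $d\ge1$. The number $\Lambda=N\wh\lambda_{g,0}$ lies between $\phi_{d_{max}}(W_0)$ and $\phi_j(W_0)$. By the previous paragraph, $c_g(d)\gtrsim1$ for all $d>d_f-j$.

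If $j=d_f$, then $c_g(0)=\lambda_{d_f+1}/\Lambda=O_P(1/m)$. The procedure therefore stops w.p.a.1.

If $j<d_f$, then $\Lambda\le d_f\lambda_{j+1}+\phi_{d_f}(W_0)=O_P(\lambda_{j+1})$, so $c_g(0)\gtrsim1$. Let $d^*$ be the largest $d\in\{1,\ldots,d_f-j\}$ with $\lambda_{j+d}\ge\tau_N\Lambda$. It exists w.p.a.1, because $\tau_N\le1/\ln N$. Then
\[
\prod_{d=1}^{d^*}c_g(d)=\frac{\lambda_{j+d^*+1}}{\lambda_{j+1}}\le\frac{\max\{\tau_N\Lambda,\lambda_{d_f+1}\}}{\lambda_{j+1}}=o_P(1).
\]
The smallest factor in this product is $o_P(1)$, so $1\le\wh d_g\le d_f-j$ w.p.a.1. There are finitely many values of $j$. Hence, w.p.a.1, the procedure advances to exactly $d_f$ factors and stops there.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{L:fast}]
Let $h=O_P(\sqrt n)$, and put $R=\wh MW(h)\wh K$ with $\wh M$ and $\wh K$ as in Lemma \ref{A:pert}. Then $\phi_{d_{max}}(W(h))=\phi_{d_e}(R)$. By that lemma and \eqref{size}, $R-MUK=O_P(1)$. This difference equals $R-MW(h)K$ and so has rank at most $3d_f$. Uniformly over orthogonal projections $\Pi$, therefore,
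\[
\|\Pi R\|^2-\|\Pi MUK\|^2=\ip{\Pi(R-MUK)}{R+MUK}=O_P(\sqrt n).
\]
By the Eckart--Young theorem,
\begin{equation}\label{profile}
\phi_{d_{max}}(W(h))=\phi_{d_e}\big(\wt E-\Z(h)\big)+O_P(\sqrt n).
\end{equation}

The left side is minimized by $h_0$. Write $Z=\Z(h_0)$, and let $\Pi$ be a projection of rank $d_e$ that attains $\phi_{d_e}(\wt E-Z)$ from the left. Comparing $h_0$ with $0$ gives $\|(I-\Pi)(\wt E-Z)\|^2\le\|(I-\Pi)\wt E\|^2+O_P(\sqrt n)$. The matrix $(I-\Pi)Z$ differs from $\X(h_0)K$ by a matrix of rank at most $d_e+d_f=d_{max}$. Using \eqref{id} and expanding the square,
\[
c_0\|h_0\|^2\le\|(I-\Pi)Z\|^2\le2h_0'\xi+2\sqrt{d_e}\,\|EZ'\|+O_P(\sqrt n).
\]
Projecting from the right gives the same bound with $\|Z'E\|$ in place of $\|EZ'\|$. By Lemma \ref{A:err} (a)--(b), the smaller of these two norms is $O_P(\sqrt m)\|h_0\|$. Since $\xi=O_P(1)$, we obtain $\|h_0\|^2\le O_P(1+\sqrt{d_em})\|h_0\|+O_P(\sqrt n)$, and the lemma follows.
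\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:main}]
By Lemma \ref{L:rank}, we may assume that $\wh d_f=d_f$. We treat Steps 3 and 4 together. Let $h=O_P(\sqrt n)$ be any normalized starting value, let $\wh h$ be its normalized update, and put $V=\X(h)$ and $U=E-V$. By Remark \ref{R:svd}, the update uses the projections $\wh M$ and $\wh K$ of Lemma \ref{A:pert}.

Let $\wh B_{jl}=\ip{\X_j}{\wh M\X_l\wh K}$. Then $\wh B=B(F^0)+o_P(1)$, and the eigenvalues of $B(F^0)$ are at least $c_0$ by \eqref{id}. Formula \eqref{ipc} reads $[\wh B(\wh h-h)]_j=\ip{\X_j}{\wh MW(h)}$. Because $\wh MW(h)=\wh M(L+E-V)\wh K$, the terms in $h$ cancel:
\begin{equation}\label{exact}
(\wh B\wh h)_j=\ip{\X_j}{\wh M(L+E)\wh K}.
\end{equation}

Insert Lemma \ref{A:pert}. By \eqref{size}, all remainders are $O_P(n^{-1/2})$. Using $UL^+U-UL^+E-EL^+U=VL^+V-EL^+E$, we find
\[
\wh M(L+E)\wh K=\wt E+MVL^+VK-\underline{MEL^+EK}-\wt EU'L^{+\prime}-L^{+\prime}U'\wt E+o_P(1),
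\]
where
\begin{align*}
\wt EU'L^{+\prime}&=MEE'L^{+\prime}-\underline{ME(PEQ)'L^{+\prime}}-\underline{\wt EV'L^{+\prime}},\\
L^{+\prime}U'\wt E&=L^{+\prime}E'EK-\underline{L^{+\prime}(PEQ)'EK}-\underline{L^{+\prime}V'\wt E}.
\end{align*}
The inner product of $\X_j$ with each underlined term is bounded by $\|L^+\|$ times one of
\[
\|E\|_2\|\Z_j'EQ\|,\qquad\|E\|_2\|PEQ\|\|\X_j\|,\qquad d_x\|h\|\max_{k,l}\|\X_k'MEK\X_l'\| .
\]
By Lemma \ref{A:err} (a), each of these is $o_P(n)$. The underlined terms therefore contribute $o_P(n/\omega)=o_P(1)$.

In the terms containing $EE'$ and $E'E$, Lemma \ref{A:L} lets us replace $L^+$ by $L_G^+$, again at a cost of $o_P(n/\omega)$. Write $\omega L_G^{+\prime}=\sum_{l\le d_G}c_lv_l'$, where the $c_l$ are the columns of $T^{-\nu_G/2}F_G^0$ and $v_l=O_P(1)$. Lemmas \ref{A:L} and \ref{A:err} (d) give
\[
\ip{\X_j}{M(EE'-N\Sigma_\varepsilon)L_G^{+\prime}}=\frac N\omega\sum_l(M\X_jv_l)'(N^{-1}EE'-\Sigma_\varepsilon)c_l=o_P(1).
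\]
In view of \eqref{dict}, equation \eqref{exact} becomes
\begin{equation}\label{expansion}
\wh B\wh h=\xi+\frac N\omega\overline A_1+\frac T\omega\overline A_2+\psi(h)+o_P(1),
\end{equation}
where
\begin{equation}\label{psibound}
\psi_j(h)=\ip{\Z_j}{VL^+V}=O_P\big(\|\Z_j\|_2\|h\|^2/\omega\big)=O_P(1).
\end{equation}
By \eqref{rates}, Assumption 7 and Condition U (c), it follows that $\wh h-B_0^{-1}\psi(h)\to_D\mathcal L$.

Part (a) is the case $h=h_0$. For (b), Lemma \ref{L:fast} and $m\le\sqrt{NT}$ give
\[
\|h_0\|^2/\omega=O_P\big(d_eT^{(1-\nu_G)/2}+n^{-1/2}\big).
\]
By \eqref{psibound}, each of the three conditions then implies $\psi=o_P(1)$. For (c), part (a) shows that Step 4 starts from some $h=O_P(1)$, for which $\psi(h)=O_P(1/\omega)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:ex}]
We first study the errors, then verify the assumptions, and finally bound $h_0$ from below. Let $u=n^{-1/2}(1,\ldots,1)'$ and $v=n^{-1/2}F^0$. These vectors are orthonormal.

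\medskip\noindent\emph{The errors.} We have $E=E_1+E_2$ with $E_1=\Xi_1H'$ and $E_2=H\Xi_2$. Here $\Xi_1$ and $\Xi_2$ are independent standard Gaussian matrices, and $H$ is the $n\times(n+\ell-1)$ matrix with entries $H_{ts}=\ell^{-1}1\{t\le s<t+\ell\}$. Note that $\|H\|_2\le1$, that $\|H\|^2=n/\ell$, and that $E'$ has the same law as $E$. For a standard Gaussian $\Xi$, fixed $A$, $\wt A$ and $x>0$,
\[
P\big(\|A\Xi\wt A\|_2>\|A\|\|\wt A\|_2+\|A\|_2\|\wt A\|+x\|A\|_2\|\wt A\|_2\big)\le\exp(-x^2/2)
\]
(Halko et al., 2011, Propositions 10.1 and 10.3). This gives $\|E_k\|_2\le\sqrt n(1+\ell^{-1/2})+O_P(1)$ and $\|E_k\|\le\|H\|\|\Xi_k\|_2\le(2+o_P(1))n\ell^{-1/2}$. Applied conditionally to $E_1'E_2=H\Xi_1'E_2$ and $E_1E_2'=E_1\Xi_2'H'$, it bounds both spectral norms by $(4+o_P(1))n\ell^{-1/2}$. The matrix $E_1'E_1+E_2'E_2$ has the same spectral norm as the block matrix $(E_kE_l')_{k,l\le2}$. Hence, w.p.a.1,
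\begin{equation}\label{upper}
\|E\|_2^2\le\max_k\|E_k\|_2^2+\|E_1E_2'\|_2+2\|E_1'E_2\|_2\le n(1+16\ell^{-1/2}).
\end{equation}

Next fix a power of two $j$. Let the columns of $Y$ be the normalized indicators of $j$ equal consecutive intervals of $\{1,\ldots,n\}$. The rows of $EY$ are Gaussian and $\ell$-dependent, with covariance $Y'HH'Y+\ell^{-1}I\to(1+1/\ell)I$. So $n^{-1}Y'E'EY\to_P(1+1/\ell)I$. For $j=1$ we have $Y=u$. Also $\wt Eu=Eu-vv'Eu$, and $v'Eu=o_P(\sqrt n)$ by Lemma \ref{A:err} (a). The same holds for $E'$. Thus, w.p.a.1,
\begin{equation}\label{lower}
\sigma_{d_e+3}(E)\ge\sqrt n,\qquad\|\wt Eu\|\ge\sqrt n,\qquad\|\wt E'u\|\ge\sqrt n .
\end{equation}

\medskip\noindent\emph{The assumptions.} Here $\omega=n$, $L^+=vv'/n$ and $M=K=I-vv'$. Dropping the regressor index,
\[
\X=(u+v)(u+v)'+w/n,\qquad\Z=uu'+w/n+o(1),
\]
with $\|w/n\|=1$ and $\|w/n\|_2=n^{-1/2}$. Hence $\|M\X\|^2\to3$ and $B(F^0)=\|\Z\|^2\to2$. For $F\in\mathbb D_F$, the matrix $M_F\X K$ differs from $w/n$ by a matrix of rank at most $d_{max}+2$. So $B(F)\ge1-(d_{max}+2)/n\ge1/2$.

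The variable $\xi$ is centered Gaussian with variance $\|\Z H\|^2+\|H'\Z\|^2\to2(1+1/\ell)$. In the same way, $\ip{\X}{E}=O_P(1)$. Since $M\X v=u+o(1)$ and $\Sigma_\varepsilon=HH'+\ell^{-1}I$ satisfies $\Sigma_\varepsilon u=(1+1/\ell)u+o(1)$, we get $\overline A_1=-(M\X v)'\Sigma_\varepsilon v\to0$. The variable $\overline A_2=-(M\X v)'(E'E/n)v$ has mean $\overline A_1$, and it is $o_P(1)$ by Lemma \ref{A:err} (d) applied to $E'$. The other requirements follow from \eqref{upper}, from $|x_{i,t}|\le5$, and from the errors being stationary, Gaussian and of finite range.

\medskip\noindent\emph{The initial estimator.} Let $A=\wt E/\sqrt n$. For $\theta=O_P(1)$, equation \eqref{profile} and $\|\Z-uu'\|_2\to0$ give
\[
n^{-1}\phi_{d_{max}}\big(W(\theta\sqrt n)\big)=\|A\|^2+\Psi(\theta)+o_P(1),\qquad\Psi(\theta)=2\theta^2-\sum_{l\le d_e}\sigma_l(A-\theta uu')^2 .
\]
Define
\[
a_\pm=\frac1{\sqrt2}\Big(\frac{Au}{\|Au\|}\pm u\Big),\qquad b_\pm=\frac1{\sqrt2}\Big(u\pm\frac{A'u}{\|A'u\|}\Big).
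\]
Since $u'Au=o_P(1)$, these vectors have norm $1+o_P(1)$, and
\[
\sum_\pm a_\pm'\big(A\pm\tfrac27uu'\big)b_\pm=\|Au\|+\|A'u\|+\tfrac27+o_P(1).
\]
By \eqref{lower}, one of the two matrices $A\pm\frac27uu'$ has largest singular value at least $\frac87-o_P(1)$. Both differ from $E/\sqrt n$ by a matrix of rank at most three, so their first $d_e$ singular values are at least one w.p.a.1. Therefore
\[
\min_\pm\Psi(\pm\tfrac27)\le\tfrac8{49}-\tfrac{64}{49}-(d_e-1)+o_P(1)=-d_e-\tfrac17+o_P(1).
\]
The minimizer $\theta_0=h_0/\sqrt n$ is $O_P(1)$ by Lemma \ref{L:init}, so $\Psi(\theta_0)$ obeys the same bound. On the other hand, $\Psi(\theta_0)\ge-d_e(\|A\|_2+|\theta_0|)^2$. With \eqref{upper}, this gives
\[
|\theta_0|\ge\sqrt{1+1/(7d_e)}-\sqrt{1+16\ell^{-1/2}}-o_P(1).
\]
The constant on the right is positive by the choice of $\ell$.

Finally, \eqref{psi} gives $\psi=\theta_0^2(\X v)'\Z(\X v)=\theta_0^2(1+o(1))$. So $\psi\ge c$ w.p.a.1 for some $c>0$. By \eqref{expansion}, $2n(\wh\beta-\beta^0)=\xi+\psi+o_P(1)$. Hence $\liminf P(\wh\beta>\beta^0)\ge\lim P(\xi>-c/2)>1/2$.
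\end{proof}

\end{document}
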